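\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\qedp{\hspace*{\fill}$\blacksquare$}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\T}{\mathcal T}

\title{\LARGE Dynamic quantized consensus under DoS attacks:\\ The exact data-rate cost of parameter mismatch on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many bits unstable linear agents must exchange under Denial-of-Service (DoS) attacks when their constant parameters are unknown and not exactly equal. The parameters enter analytically through the input channel, and the disturbances are bounded. Protocols are deterministic, their inputs sum to zero as in diffusive coupling, and they must keep the consensus error uniformly bounded. For tree networks we determine, up to its boundary, the set of link rates at which some positive mismatch can be tolerated. A link with $m$ agents on its sending side needs $\Gamma_m/(1-\nu)$ bits per step. Here $\nu$ is the DoS level, and $\Gamma_m$ is a worst-case sum of the topological entropy and a second spectral term. The lower bound assumes a nonzero disturbance bound and sufficiently large DoS offsets, and it applies to every cut of every graph. For exactly identical agents the second term is absent, even if their common parameter is unknown. The threshold can therefore jump at zero mismatch, and it can grow with the number of agents behind a link. For fully actuated diagonal agents with distinct unstable eigenvalues that differ in one time constant, the second term is the sum of the logarithms of the $m$ largest eigenvalues, however small the mismatch.
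\end{abstract}

\section{Introduction}

Agents that cooperate over a digital network can exchange only finitely many bits per step, and a Denial-of-Service (DoS) attacker may erase a fraction of them \cite{depersis}. If the agents are unstable, their disagreement grows unless information arrives fast enough. A basic design question is how fast that must be.

For one known plant, the data-rate theorem says that the critical rate is the topological entropy, the sum of the logarithms of the moduli of the unstable eigenvalues \cite{nair,tatikonda}. The trade-off between rate and DoS was studied in \cite{tradeoff}. For known identical agents, dynamic quantizers achieve consensus at finite rates \cite{li,you,qiu}, and entropy bounds for networks of known systems appear in \cite{kawan}. Feng and Ishii \cite{fengishii} treated quantized consensus under DoS by zooming out during attacks. Feng, Ran, Ishii and Xu \cite{source} then showed that, under a condition on the attack frequency, the zooming-out factor need only exceed the spectral radius of the agent.

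In these designs, the encoders and decoders run exact copies of one unstable model. The paper \cite{source} ends by asking what happens when decoded values differ, for instance because of parameter uncertainty. Two agents with matrices $A_1\ne A_2$ that share the state $x$ drift apart by $(A_1-A_2)x$ in one step, and $x$ grows exponentially. No fixed accuracy in the parameters is therefore sufficient. This leads to our question: what data rate does consensus need if it is to survive any mismatch at all?

We compare our setting with the closest literature. Okano and Ishii \cite{okano} bound the rate for stabilizing one uncertain plant; their lower bound varies continuously with the size of the uncertainty. Savkin \cite{savkin} studies the entropy of systems with time-varying uncertainty. Ran et al.\ \cite{ran} obtain practical consensus of uncertain nonlinear agents under DoS with three quantization levels. They cancel each agent's dynamics locally, so the unstable common motion is not preserved. Without rate constraints, synchronization of heterogeneous agents is known to require a common internal model \cite{wieland}, and diffusively coupled agents are described by their averaged dynamics \cite{panteley}. We quantify the communication needed to agree on that averaged model. We are not aware of an earlier tight rate condition for leaderless consensus with parameter mismatch.

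We consider matched analytic uncertainty, bounded disturbances, and deterministic protocols whose inputs sum to zero. The contributions are as follows.

a) We give a sufficient rate for each link of a spanning tree (Theorem~\ref{th:suf}). The agents need not know even their own parameters. For a nonzero disturbance bound and sufficiently large DoS offsets, we give a necessary rate for every cut (Theorem~\ref{th:nec}). On trees, the two coincide as the mismatch bound tends to zero.

b) For identical agents with an unknown common parameter, we show that the worst-case entropy is enough (Proposition~\ref{pr:id}). The differing predictions of the decoders can be reconciled at negligible rate.

c) We evaluate the threshold, for mismatch of any size, in two families (Proposition~\ref{pr:ex}). In one of them each agent has a single uncertain scalar. The threshold jumps at zero mismatch and then rises with every agent added behind the link, until it reaches twice the entropy.

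Several tools are borrowed. Measuring the cost of parameters by a log-determinant of an information matrix is familiar from universal coding \cite{rissanen}. Sums of tangent spaces appear as in Terracini's lemma \cite{zak}. Our covering argument follows ideas of Davenport \cite{davenport} and of Vitushkin and Yomdin \cite{yomdin}. Decoding residues with local side information is used in \cite{moniqua}.

Section II describes the agents and the attacks. Section III presents the protocol, the main theorems and the special cases. Section IV gives an example, and Section V concludes.

\textbf{Notation.} Logarithms are to base 2. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $B^+$ is the pseudoinverse of $B$. For a quadratic form $Q$ and a subspace $\T$, $\det(Q|\T)$ is the determinant of $Q$ in an orthonormal basis of $\T$.

\section{Framework}

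\textbf{Communication graph.} There are $N\ge2$ agents on a connected undirected graph $\mathcal G$. At each step $k\ge1$, agent $i$ sends to each neighbor $j$ one symbol from an alphabet of size $2^{R_{ij}}$. Deleting an edge $\{i,j\}$ of a spanning tree splits the agents into two sets. The set containing $i$ is denoted by $U_{ij}$, and its size by $m_{ij}$.

\subsection{System description}

With sampling period $\Delta$, the agents obey
\begin{equation}\label{sys}
x_i(k+1)=A_{P_i}x_i(k)+Bu_i(k)+w_i(k),\qquad A_P:=A+BP,\quad P_i=\Phi(\theta_i).
\end{equation}
Here $x_i\in\R^n$, $u_i\in\R^{n_u}$, $(A,B)$ is controllable, and $B$ has full column rank. We assume $\|x_i(0)\|\le C_{x_0}$ with $C_{x_0}>0$, and $\|w_i(k)\|\le d$.

The constant parameter $\theta_i$ lies in a compact box $\Theta\subset\R^p$ with nonempty interior. The map $\Phi$ is real analytic on a neighborhood of $\Theta$. It takes values in $\Sp:=\R^{n_u\times n}$, a space of dimension $n_S:=nn_u$. Let $\mathcal P$ be the convex hull of $\Phi(\Theta)$. For a mismatch bound $\varepsilon\ge0$, the admissible parameters are
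\[
\Theta_\varepsilon:=\{\theta=(\theta_1,\dots,\theta_N)\in\Theta^N:\ \|\theta_i-\theta_j\|\le\varepsilon\text{ for all }i,j\}.
\]

A \emph{protocol} computes the inputs and outgoing symbols of each agent by deterministic, causal Borel maps. These act on the agent's own states and on what it has received. A symbol received at step $k$ may affect the input at step $k$ and the symbols from step $k+1$ on. A protocol may depend on the graph and on all constants of the model, but not on $\theta$.

A protocol achieves \emph{robust consensus} if there is $D<\infty$ such that
\begin{equation}\label{goal}
\sum_{i=1}^Nu_i(k)=0,\qquad \|x_i(k)-\bar x(k)\|\le D,\qquad \bar x:=\frac1N\sum_{i=1}^Nx_i,
\end{equation}
for all $i$ and $k$ and all admissible parameters, initial states, disturbances and attacks.

\begin{remark}
The first condition in (\ref{goal}) holds for every law $u_i=K\sum_ja_{ij}(\tilde x_j-\tilde x_i)$ with symmetric weights and common decoded values $\tilde x_j$, including that of \cite{source}. Without such a condition, agents with small uncertainty could each stabilize themselves and never communicate. The matched form of $A_P$ covers companion forms with uncertain coefficients, and arbitrary uncertain matrices when $B=I$. \qedp
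\end{remark}

\subsection{Time-constrained DoS}

As in \cite{source}, an attack erases all symbols sent while it is active, and every agent notices the erasure. Attacks occupy disjoint time intervals, which may be single instants. Let $n_D(\tau,t)$ be the number of attacks that start in $[\tau,t]$, and let $|\Xi(\tau,t)|$ be the attacked time in $[\tau,t]$. The following conditions from \cite{depersis} are imposed for all $t\ge\tau\ge\Delta$.

\begin{assumption}
(\emph{DoS frequency}). $n_D(\tau,t)\le\eta+(t-\tau)/\tau_D$, where $\eta\ge0$ and $\tau_D>0$.
\end{assumption}

\begin{assumption}
(\emph{DoS duration}). $|\Xi(\tau,t)|\le\kappa+(t-\tau)/T$, where $\kappa\ge0$ and $T>1$.
\end{assumption}

Throughout, the DoS level $\nu:=1/T+\Delta/\tau_D$ is less than one. The next lemma is proved in the Appendix. Its first part is essentially from \cite{tradeoff}.

\begin{lemma}\label{le:dos}
a) Any $L$ consecutive steps $k\ge1$ include at least $(1-\nu)L-b$ successful ones, where $b:=1+\eta+\kappa/\Delta$.

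b) Suppose that
\begin{equation}\label{offset}
\eta\ge3,\qquad \kappa\ge6\Delta+\tau_D.
\end{equation}
Then some admissible attack leaves only $(1-\nu)k+O(1)$ successful steps among $1,\dots,k$.
\end{lemma}

\section{Main results}

Let $h(P):=\sum_\lambda\log\max\{1,|\lambda|\}$, where the sum runs over the eigenvalues of $A_P$. This is a continuous function. For a set $U$ of agents, write
\[
\Phi_U(\theta):=\sum_{i\in U}\Phi(\theta_i),\qquad \bar P(\theta):=\frac1N\sum_{i=1}^N\Phi(\theta_i).
\]

\subsection{Control architecture}

Fix a spanning tree with root $1$, and let $\mathcal C_i$ be the set of children of agent $i$. The protocol uses an integer $L$ and positive constants $r,E,Z,\alpha_1,\dots,\alpha_N$. A finite start-up phase gives all agents the same matrices $P_1^\circ,\dots,P_N^\circ$, with $\|P_i-P_i^\circ\|\le r$. The constants and the start-up are specified in the proof of Theorem~\ref{th:suf}. We reset time to zero after the start-up and call $\{lL,\dots,(l+1)L-1\}$ \emph{frame} $l$.

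Each agent produces a quantized input $q_i(k)$ and a quantized estimate $\hat P_i(k)$ of $P_i$. With $\hat P:=\frac1N\sum_i\hat P_i$, the common reference $z$ and the inputs are
\begin{align}
z(k+1)&=A_{\hat P(k)}z(k)-Bq_1(k)/N,\qquad z(k)=0\text{ for }k\le0,\label{ref}\\
u_i&=(\hat P-\hat P_i)z+q_i-\sum_{j\in\mathcal C_i}q_j-q_1/N.\label{input}
\end{align}
Every agent except the root is a child exactly once, so these inputs sum to zero. The errors $e_i:=x_i-z$ satisfy
\begin{equation}\label{err}
\begin{aligned}
e_i(k+1)&=A_{P_i^\circ}e_i(k)+Bq_i(k)+v_i(k),\\
v_i&:=B(P_i-P_i^\circ)e_i+B(P_i-\hat P_i)z+w_i-B\sum_{j\in\mathcal C_i}q_j.
\end{aligned}
\end{equation}
Thus an agent treats the quantized inputs of its children as disturbances.

\textbf{State quantizer.} Agent $i$ selects $q_i$ by the following standard form of the data-rate theorem (cf.\ \cite{tatikonda}), with $P=P_i^\circ$ and $E'=\alpha_iE$. A proof is in the Appendix.

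\begin{lemma}\label{le:stab}
Let $P\in\mathcal P$ and $\beta>0$. For every large $L$ there are $C_1\ge1$ and a set $\mathcal B$ of at most $2^{(h(P)+\beta)L}$ input blocks of length $L$ with the following property. Let $E'>0$ and $e(k+1)=A_Pe(k)+Bq(k)+v(k)$, with $\|e(0)\|\le E'$ and $q=0$ in frames $0,\dots,N-1$. At time $lL$, the block for frame $l+N$ can be chosen from $E'\mathcal B$, using only $e(lL)$ and the earlier blocks, so that $\|q(k)\|\le C_1E'$ always, and $\|e(k)\|\le C_1E'$ whenever $\|v(t)\|\le E'$ for all $t<k$.
\end{lemma}

\textbf{Parameter quantizer.} This quantizer zooms in along the directions that the reference visits. Define Euclidean norms on $\Sp$ by
\begin{equation}\label{norm}
|S|_l^2:=\|S\|^2+Z^{-2}\sum_{t=(l-1)L}^{lL-1}\|Sz(t)\|^2 .
\end{equation}
Let $\mathbb L_l$ be the integer span of the $|\cdot|_l$-orthonormal basis obtained from the standard basis by Gram--Schmidt. Put $\hat P_i^l=P_i^\circ$ for $l\le0$. At time $lL$, $l\ge1$, agent $i$ finds the matrix $\tilde P_i^l$ nearest to $P_i^\circ$ such that
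\begin{equation}\label{cons}
\|x_i(t+1)-A_{\tilde P_i^l}x_i(t)-Bu_i(t)\|\le d\quad\text{for all $t$ in frame $l-1$}.
\end{equation}
It rounds $\tilde P_i^l$ to a $|\cdot|_l$-nearest point $\hat P_i^l$ of $\hat P_i^{l-1}+r\mathbb L_l$. It uses $\hat P_i(k)=\hat P_i^l$ during frame $l+N$. All ties are broken lexicographically.

\textbf{Messages.} We call the computations at time $lL$ \emph{stage} $l$. On a tree link $i\to j$, with $U=U_{ij}$, the message of stage $l$ has two parts. The first is $\hat S^l:=\sum_{a\in U}\hat P_a^l$. The second is the index of the block chosen at stage $l$ by agent $i$ if $j$ is its parent, and by the root otherwise.

The message is sent in frame $l+m_{ij}-1$, and erased symbols are repeated. Every other tree neighbor $a$ of $i$ has $m_{ai}<m_{ij}$, so agent $i$ already holds the data it needs. Before frame $l+N$, every agent knows $\sum_a\hat P_a^l$ and the blocks that appear in (\ref{ref}) and (\ref{input}).

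To encode $\hat S^l$ for $l\ge1$, put $M:=6N\sqrt L$ and
\[
\Theta^\circ:=\{\theta'\in\Theta_\varepsilon:\|\Phi(\theta'_a)-P_a^\circ\|\le r\text{ for all }a\}.
\]
Let $\Omega_l$ consist of those $\theta'\in\Theta^\circ$ for which
\begin{equation}\label{cand}
|\Phi_U(\theta')-\hat S^{l-1}|_{l-1}\le Mr,\qquad
\sum_{t=(l-2)L}^{lL-2}\|z(t+1)-A_{\bar P(\theta')}z(t)\|^2\le2LZ^2 .
\end{equation}
The \emph{codebook} is the set of points of $\hat S^{l-1}+r\mathbb L_l$ within $|\cdot|_l$-distance $Mr$ of $\Phi_U(\Omega_l)$. Both ends of the link know it, and only the position of $\hat S^l$ in it is sent. We speak of \emph{overflow} if $\hat S^l$ is not in the codebook or if the message does not fit into its frame.

\subsection{Growth of the parameter information}

Let $\Pi_s(P)$ be the spectral projector of $A_P$ for the eigenvalues of modulus greater than $2^s$. For a subspace $\T\subseteq\Sp$ and $x\in\R^n$, put
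\begin{equation}\label{g}
\mathcal V_s:=\operatorname{span}\{A_P^t\Pi_s(P)x:0\le t<n\},\qquad
g(\T,P,x):=\int_0^\infty\dim\{S|_{\mathcal V_s}:S\in\T\}\,ds .
\end{equation}
The integrand is a step function. It counts the independent parameter directions that act on modes growing faster than $2^{sk}$. Let $g(\T,P):=\max_xg(\T,P,x)$, which is nondecreasing in $\T$.

The directions in which a group $U$ can vary its summed dynamics form the space
\[
\T_U(\theta):=\sum_{i\in U}\operatorname{Im}d\Phi(\theta_i).
\]
With $g_U(\theta):=g(\T_U(\theta),\bar P(\theta))$ and $m=|U|$, define
\begin{equation}\label{Gamma}
\Gamma_m(\varepsilon):=\sup_{\theta\in\Theta_\varepsilon}\Big[\max_ih(\Phi(\theta_i))+g_U(\theta)\Big],\qquad
\Gamma_m:=\lim_{\varepsilon\downarrow0}\Gamma_m(\varepsilon).
\end{equation}
For fixed $N$, these numbers depend on $U$ only through $m$. The limit exists by monotonicity.

For a sequence $\zeta$ in $\R^n$, let $Q_k^\zeta(S):=\|S\|^2+\sum_{t=0}^{k-1}\|S\zeta(t)\|^2$.

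\begin{lemma}\label{le:g}
Fix $\T$, $P$ and $x$, and let $\zeta(t)=A_P^tx$.

a) $\limsup_k\det(Q_k^\zeta|\T)^{1/k}\le4^{g(\T,P,x)}$.

b) There are linear functionals $f$ on $\Sp$, independent on $\T$, and weights $\mu_f\ge1$ with $\sum_f\log\mu_f=g(\T,P,x)$, such that for some constant $C$,
\begin{equation}\label{fun}
|f(S)|\le Ck^n\mu_f^{-k}Q_k^\zeta(S)^{1/2}\qquad(S\in\Sp,\ k\ge n).
\end{equation}

c) The function $(\theta,x)\mapsto g(\T_U(\theta),\bar P(\theta),x)$ is lower semicontinuous. For each $\theta$, it equals $g_U(\theta)$ outside the zero set of a nonzero polynomial in $x$ of degree at most $nn_S$.
\end{lemma}

\emph{Proof.} For each eigenvalue modulus $\mu>1$, take a basis of the part of $\operatorname{span}\{\zeta(t)\}$ that belongs to this modulus. For each basis vector $y$, give the entries of $Sy$, as functionals of $S$, the weight $\mu$. Give the entries of $S$ the weight $1$.

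Each such $y$ equals $A_P^{k-n}y'$, where $y'$ lies in the same subspace and $\|y'\|=O(k^n\mu^{-k})$. Expanding $y'$ in $\zeta(0),\dots,\zeta(n-1)$ proves (\ref{fun}) for all these functionals. In the other direction, expanding $\zeta(t)$ into spectral components shows that $Q_k^\zeta$ is at most a polynomial in $k$ times the form $\sum_f\mu_f^{2k}f^2$.

By Cauchy--Binet, the determinant of this last form on $\T$ is a fixed positive combination of products $\prod_{f\in\mathcal F}\mu_f^{2k}$. Here $\mathcal F$ runs over the subsets that restrict to a basis of the dual of $\T$. For each of them,
\[
\sum_{f\in\mathcal F}\log\mu_f=\int_0^\infty\#\{f\in\mathcal F:\mu_f>2^s\}\,ds\le g(\T,P,x).
\]
Equality holds if $\mathcal F$ is chosen greedily in order of decreasing weight. This proves a) and b).

For c), the integrand in (\ref{g}) is the rank of a matrix whose entries are linear in $x$. These entries are continuous at $(\theta,x)$ unless $2^s$ is an eigenvalue modulus of $A_{\bar P(\theta)}$. Rank is lower semicontinuous, so Fatou's lemma gives the first claim. For fixed $\theta$ there are at most $n$ different nonzero projectors $\Pi_s$. For each, take a largest minor that does not vanish identically in $x$. The product of these minors is the required polynomial. \qedp

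A link of fixed rate needs a bound that holds in every frame, whatever the size and direction of the reference. The next lemma supplies it.

\begin{lemma}\label{le:win}
There are $c_1$ and $L_0$, depending only on $A$, $B$ and $\mathcal P$, with the following property. Let $L\ge L_0$, $P\in\mathcal P$, and $\|\zeta(t+1)-A_P\zeta(t)\|\le L$ for $0\le t\le2L-2$. Then every subspace $\T$ satisfies
\[
\det(Q_{2L}^\zeta|\T)\le L^{2c_1}4^{g(\T,P)L}\det(Q_L^\zeta|\T).
\]
\end{lemma}

\emph{Proof.} First let $\zeta(t)=A_P^tx$. Put $D_k:=\det(Q_k^\zeta|\T)$ and $G:=4^{g(\T,P)}\ge1$. The triple $(\zeta(k)\zeta(k)^T,\sum_{t<k}\zeta(t)\zeta(t)^T,1)$ evolves by a fixed linear map, and $D_k$ is a homogeneous polynomial in it of degree at most $n_S$. Hence $D_k$ satisfies a linear recurrence of order at most $n_1:=(2n^2+1)^{n_S}$.

If $\lambda$ is a root of the minimal recurrence, then $\lambda^k$ is a linear combination of shifts of $D_k$. Lemma~\ref{le:g}a) therefore gives $|\lambda|\le G$. So $F^0_k:=G^{-k}D_{L-n_1+k}$ satisfies a recurrence with roots $\lambda_1,\dots,\lambda_{n'}$ in the closed unit disk, where $n'\le n_1$. Since $D_k$ is nondecreasing, $|F_k^0|\le D_L$ for $k\le n_1$.

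Put $F^j_k:=F^{j-1}_{k+1}-\lambda_jF^{j-1}_k$. Then $F^{n'}=0$, $|F^j_0|\le2^jD_L$, and
\[
\max_{t\le k}|F^{j}_t|\le|F^{j}_0|+k\max_{t\le k}|F^{j+1}_t|.
\]
It follows that $|F_k^0|\le(2k+1)^{n_1}D_L$. Taking $k=L+n_1$ gives
\[
D_{2L}\le(2L+2n_1+1)^{n_1}G^{L+n_1}D_L.
\]
As $G$ is bounded uniformly in $P$ and $\T$, this proves the lemma for free trajectories.

For general $\zeta$, let $v(t):=\zeta(t+1)-A_P\zeta(t)$, and let $a\ge1$ bound $\|A_P\|$ on $\mathcal P$. Solve $e(t+1)=A_Pe(t)+v(t)$ in unitary Schur coordinates, starting from the last coordinate. Solve forward from zero if the diagonal entry has modulus at most one, and backward from zero otherwise. Each coordinate is at most $2L$ times the largest value of its forcing, so $\|e(t)\|\le L(1+2aL)^n$.

Now $\zeta':=\zeta-\operatorname{Re}e$ is a free trajectory. Because both forms contain $\|S\|^2$, $Q_k^\zeta$ and $Q_k^{\zeta'}$ agree for $k\le2L$ up to a factor polynomial in $L$. The same is then true of their determinants. \qedp

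We next turn this infinitesimal bound into a covering bound for the curved and possibly singular set $\Phi_U(\Omega_l)$.

\begin{lemma}\label{le:cov}
There is $C_0$, depending only on $\Phi$, $\Theta$ and $N$, with the following property. Let $\Omega\subseteq\Theta^N$ be defined by at most $N^2+2$ non-strict polynomial inequalities of degree at most two in $\theta,\Phi(\theta_1),\dots,\Phi(\theta_N)$. Let $|\cdot|'$ and $|\cdot|''$ be Euclidean norms on $\Sp$, and let $r>0$ and $M,\Lambda\ge1$. Assume that
\begin{itemize}
\item $\Phi_U(\Omega)$ lies in a $|\cdot|'$-ball of radius $Mr$;
\item on every subspace of $\T_U(\theta)$, $\theta\in\Omega$, the $|\cdot|''$-volume is at most $\Lambda$ times the $|\cdot|'$-volume.
\end{itemize}
Then $\Phi_U(\Omega)$ is covered by at most $C_0M^{n_S}\Lambda$ balls of $|\cdot|''$-radius $r\sqrt{n_S}$.
\end{lemma}

\emph{Proof.} We use three facts about sets and maps definable in the o-minimal structure $\R_{\rm an}$ \cite{dries}. The number of connected components is uniformly bounded in a definable family. A definable family of surjections has a definable family of right inverses. A definable map on a subset of $\R^j$ is $C^1$ on an open set of full measure in its domain. The coefficients of the inequalities and of the norms are parameters of the families below, so the constants do not depend on them.

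Rescale both norms so that $r=1$. Let $Y:=\Phi_U(\Omega)$, and use $|\cdot|''$-orthonormal coordinates. Let $\pi_I$ be the projection onto the coordinates in $I$.

Consider a translate of the unit grid and a closed grid cube that meets $Y$. Take a face of least dimension that meets $Y$, possibly the cube itself. Its relative boundary misses $Y$. Its relative interior therefore contains a whole component of a slice $Y\cap\{\pi_Iy=a\}$, where $a$ is a grid point in $\pi_IY$. A face belongs to at most $2^{n_S}$ cubes. Hence the number of cubes meeting $Y$ is at most a constant times the total number of grid points in the sets $\pi_IY$. Averaging over translations, some grid has at most
\[
C\Big(1+\sum_{I\ne\emptyset}\operatorname{vol}(\pi_IY)\Big)
\]
such cubes.

Fix $I\neq\emptyset$. Let $\vartheta:\pi_IY\to\Omega$ be a definable right inverse of $\pi_I\Phi_U$, and let $\psi:=\Phi_U\circ\vartheta$. Where $\vartheta$ is $C^1$, we have $\pi_I\,d\psi=\mathrm{id}$, and $\operatorname{Im}d\psi\subseteq\T_U(\vartheta)$. The Jacobian of $\psi$ is thus at least $1$ for $|\cdot|''$, and at least $1/\Lambda$ for $|\cdot|'$. With $\pi'_{I'}$ denoting projections in $|\cdot|'$-orthonormal coordinates,
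\[
\operatorname{vol}(\pi_IY)\le\Lambda\sum_{|I'|=|I|}\int|\det d(\pi'_{I'}\psi)|\le C\Lambda(2M)^{|I|}.
\]
The last step is the area formula. The image of $\pi'_{I'}\psi$ lies in a cube of side $2M$, and regular points are isolated in their fibers, so each fiber has a bounded number of them. \qedp

\subsection{Quantized consensus}

\begin{theorem}\label{th:suf}
Consider the agents (\ref{sys}) with $d\ge0$ and $\varepsilon>0$, under Assumptions 1 and 2. Suppose that both directions of every edge of some spanning tree satisfy
\begin{equation}\label{suf}
(1-\nu)R_{ij}>\Gamma_{m_{ij}}(\varepsilon).
\end{equation}
Then the protocol of Section III-A, with suitable constants, is free of overflow and achieves robust consensus. If there are no disturbances, a rescaled version has zero-sum inputs and achieves $\|x_i(k)-\bar x(k)\|\le D\gamma^k$ for some $D$ and $\gamma<1$.
\end{theorem}

\emph{Proof.} \emph{a) Constants.} Choose $\beta>0$ such that (\ref{suf}) holds with margin $3\beta$. Fix $P_i^\circ=\Phi(\theta_i^\circ)$ with $\theta^\circ\in\Theta_\varepsilon$. Take $L\ge\max\{2,n_S,L_0\}$ so large that Lemma~\ref{le:stab} applies to every $P_i^\circ$ and that, on every tree link,
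\begin{equation}\label{L}
C_0M^{n_S}L^{c_1}(2M+2\sqrt{n_S}+1)^{n_S}2^{bR_{ij}}\le2^{\beta L}.
\end{equation}
This is possible because the left side grows polynomially in $L$. Let $C_1$ be the largest of the constants in Lemma~\ref{le:stab}. Starting from the leaves, set
\[
\alpha_i:=3+\|B\|C_1\sum_{j\in\mathcal C_i}\alpha_j,\qquad C_2:=1+(1+\|B\|)C_1\max_i\alpha_i,\qquad Z:=C_2E.
\]

Write $\bar P=\bar P(\theta)$ for the true $\theta$, and suppose that
\begin{equation}\label{pseudo}
\|z(t+1)-A_{\bar P}z(t)\|\le Z\quad\text{for all }t<k.
\end{equation}
Let $k$ lie in one of the frames $l,\dots,l+N$. By Cayley--Hamilton, $z(k)$ is a bounded linear combination of the first $n$ values of $z$ in frame $l-1$, up to an error $O(Z)$. Hence
\begin{equation}\label{pred}
\|Sz(k)\|\le C_3Z|S|_l\qquad(S\in\Sp),
\end{equation}
where $C_3$ depends only on $L,N,A,B,\mathcal P$.

Choose $r$ so small that $\|B\|C_2r\le1$, that $6\|B\|C_2C_3r\sqrt L\le1$, and that $|h(P)-h(P_i^\circ)|\le\beta$ whenever $\|P-P_i^\circ\|\le r$. This choice does not depend on $E$. Finally, take any $E$ that exceeds $d$, $d\|B^+\|/r$ and a bound on the states at the end of the start-up.

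\emph{b) Induction.} Assume that $\|P_i-P_i^\circ\|\le r$ for all $i$. We prove by induction on time that there is no overflow and that
\begin{equation}\label{ind}
\|B(P_i-\hat P_i(t))z(t)\|\le E,\qquad\|v_i(t)\|\le\alpha_iE\qquad\text{for all }i.
\end{equation}
Suppose that this holds before time $k$. Lemma~\ref{le:stab} gives $\|e_i(t)\|\le Z$ for $t\le k$. Also
\[
z(t+1)-A_{\bar P}z(t)=B(\hat P(t)-\bar P)z(t)-Bq_1(t)/N,
\]
so (\ref{pseudo}) holds.

Suppose that $k=lL$ with $l\ge1$. The true $P_i$ satisfies (\ref{cons}). Hence $S:=P_i-\tilde P_i^l$ has $\|S\|\le2r$, and $\|Sx_i(t)\|\le2d\|B^+\|\le2rZ$ in frame $l-1$. Therefore $\|Sz(t)\|\le4rZ$ in that frame, and
\begin{equation}\label{est}
|P_i-\tilde P_i^l|_l\le5r\sqrt L,\qquad|P_i-\hat P_i^l|_l\le6r\sqrt L.
\end{equation}
The second bound also holds for $l\le0$. Summing it over $U=U_{ij}$ at stages $l-1$ and $l$, and using (\ref{pseudo}), shows that $\theta\in\Omega_l$ and that $\hat S^l$ is in the codebook.

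To count the codebook, let $\zeta(t):=z((l-2)L+t)/Z$ and $g^\circ:=\sup_{\Theta^\circ}g_U$. Then $|\cdot|_{l-1}^2=Q_L^\zeta$ and $|\cdot|_l^2\le Q_{2L}^\zeta$. By (\ref{cand}), Lemma~\ref{le:win} applies with $P=\bar P(\theta')$ for \emph{every} $\theta'\in\Omega_l$. So Lemma~\ref{le:cov} applies with $\Lambda=L^{c_1}2^{g^\circ L}$. At most $(2M+2\sqrt{n_S}+1)^{n_S}$ lattice points lie within distance $Mr$ of each covering ball.

The choice of $r$ gives $h(P_a^\circ)+g^\circ\le\Gamma_{m_{ij}}(\varepsilon)+\beta$ for every agent $a$. By (\ref{L}), the number of possible messages, block index included, is at most
\[
2^{(\Gamma_{m_{ij}}(\varepsilon)+3\beta)L-bR_{ij}}\le2^{R_{ij}((1-\nu)L-b)}.
\]
By Lemma~\ref{le:dos}a), the message fits into its frame. At stage $0$ only the block index is needed, and it fits as well.

Now let $k$ be arbitrary, and let it lie in frame $l+N$. By (\ref{pred}) and (\ref{est}),
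\[
\|B(P_i-\hat P_i^l)z(k)\|\le6\|B\|C_3Zr\sqrt L\le E.
\]
Each of the first three terms of $v_i(k)$ in (\ref{err}) is therefore at most $E$, and $\|v_i(k)\|\le\alpha_iE$. This closes the induction and gives $\|x_i-\bar x\|\le2Z$.

\emph{c) Start-up.} The admissible tuples $(P_1,\dots,P_N)$ form a compact set. Step a) assigns a radius $r$ to each of them. In the maximum norm over agents, cover the set by finitely many of the balls of radius $r/2$, and let $r_0$ be the least $r$ that occurs.

Let $\omega(k)$ apply the $j$-th unit input at time $(j-1)n$, for $j=1,\dots,n_u$, and zero at other times. For each $P\in\mathcal P$, the response from the zero state at times $1,\dots,n_S$ spans $\R^n$. Indeed, a vector orthogonal to it is orthogonal to the Krylov space of each column of $B$ in turn, and $(A_P,B)$ is controllable. By compactness, the least singular value of this response matrix is bounded below on $\mathcal P$.

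Apply the zero-sum inputs $u_1=-(N-1)M_0\omega$ and $u_i=M_0\omega$ for $i>1$. For large $M_0$, each agent's matrix of measured states has least singular value at least a constant times $M_0$. Every matrix consistent with the measurements is then within $O(1/M_0)$ of $P_i$. So each agent obtains an estimate, from a fixed finite grid, with error at most $r_0/4$.

By Lemma~\ref{le:dos}a), these estimates reach all agents in a fixed number of steps, during which the inputs are zero. All agents select the first center whose distance from the estimates is at most $3r/4$. Such a center exists, and the true tuple lies within its radius $r$. The states are uniformly bounded during the start-up, and there are finitely many designs. Hence (\ref{goal}) holds.

\emph{d) Zooming in.} Without disturbances, $\gamma^{-k}x_i(k)$ and $\gamma^{-k}u_i(k)$ obey (\ref{sys}) with $(A,B)$ replaced by $(A/\gamma,B/\gamma)$. This raises $\Gamma_m(\varepsilon)$ by at most $(n+n_S)\log(1/\gamma)$. Thus (\ref{suf}) persists for $\gamma$ close to one, and a)--c) apply to the scaled system. \qedp

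We turn to necessity. Mismatch gives the agents some control over their own average, even with zero-sum inputs, and they could try to steer it to a trajectory that is cheap to describe. The proof uses a mismatch so small that this control is negligible, while the parameters still range over an open set.

\begin{theorem}\label{th:nec}
Consider the agents (\ref{sys}) with $d>0$ and $\varepsilon>0$, under Assumptions 1 and 2 with (\ref{offset}). If a protocol achieves robust consensus, then every nonempty proper set $U$ of agents satisfies
\[
(1-\nu)R_U\ge\Gamma_{|U|},
\]
where $R_U$ is the sum of the rates of the links leaving $U$. This remains true if each agent knows its own parameter exactly.
\end{theorem}

\emph{Proof.} Fix the attack of Lemma~\ref{le:dos}b), and let $m=|U|$ and $\beta>0$. By (\ref{Gamma}), compactness and Lemma~\ref{le:g}c), there is $\theta^*\in\Theta$, with $P^*:=\Phi(\theta^*)$, such that every neighborhood of $(\theta^*,\dots,\theta^*)$ contains an interior point $\theta^\circ$ of $\Theta^N$ with
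\begin{equation}\label{near}
h(P^*)+g_U(\theta^\circ)>\Gamma_m-\beta .
\end{equation}

\emph{a) Scenarios.} Choose $s\in(0,\beta)$ such that $2^s$ is not an eigenvalue modulus of $A_{P^*}$. Write $\Pi=\Pi_s(P)$. Integrating the resolvent over the circle of radius $2^s$ gives $K$ such that, for all $P$ near $P^*$ and $t\ge0$,
\[
\|A_P^{-t}\Pi\|\le K2^{-st},\qquad\|A_P^t(I-\Pi)\|\le K2^{st}.
\]
Negative powers are taken on $\operatorname{Im}\Pi$. Put $K_1:=K/(2^s-1)$. Suppose that $y(t+1)=A_Py(t)+v(t)$ with $\|v(t)\|\le\bar v$, and let $\xi:=y(0)+\sum_{t\ge0}A_P^{-t-1}\Pi v(t)$. Variation of constants gives
\begin{gather}
\|\xi-y(0)\|\le K_1\bar v,\qquad\|y(t)-A_P^t\xi\|\le K_1\bar v2^{st},\label{shadow}\\
\|\Pi y(0)\|\le K2^{-st}\|y(t)\|+K_1\bar v .\label{back}
\end{gather}
Inequality (\ref{back}) uses the recursion only before time $t$.

There is $c_0>0$ such that every nonzero polynomial of degree at most $nn_S$ has no zero in some closed ball of radius $c_0$ centered in $\{\|x\|\le C_{x_0}\}$. To see this, center the ball where the modulus of the polynomial is largest, and use equivalence of norms to bound its gradient. Choose $d_0\in(0,d]$ with $2K_1d_0\le c_0$.

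For an integer $L$, let $\mathcal W$ be a maximal subset of the ball of radius $d_0$ in $\operatorname{Im}\Pi_s(P^*)$ whose images under $A_{P^*}^{L-1}$ are at least $(4K_1+3)d_0$ apart. On that subspace, the determinant of $A_{P^*}$ has modulus at least $2^{h(P^*)-n\beta}$. Comparing volumes, we can fix $L$ so that
\begin{equation}\label{W}
\log|\mathcal W|\ge(h(P^*)-(n+1)\beta)L .
\end{equation}

Let $\epsilon_0>0$ be small, depending on the constants fixed so far and on $D$. In particular, let $2\|B\|\epsilon_0D\le d_0$. Choose $\theta^\circ$ in the interior of $\Theta_\varepsilon$, satisfying (\ref{near}) and $\|\Phi(\theta_i^\circ)-P^*\|<\epsilon_0$ for all $i$. Let $x^\circ$ be the center of the zero-free ball for the polynomial of Lemma~\ref{le:g}c) at $\theta^\circ$.

Keep the parameters outside $U$ at their values in $\theta^\circ$, and let $\theta_U=(\theta_i)_{i\in U}$ range over a small ball around $\theta_U^\circ$. By lower semicontinuity and compactness, the ball can be chosen so that on it $\theta\in\Theta_\varepsilon$, $\|P_i-P^*\|<\epsilon_0$, and
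\begin{equation}\label{good}
g(\T_U(\theta),\bar P(\theta),\xi)>g_U(\theta^\circ)-\beta\quad\text{whenever }\|\xi-x^\circ\|\le c_0.
\end{equation}

All agents start at $x^\circ$. The agents of $U$ receive a common disturbance $w(t)$, equal to $\omega_l\in\mathcal W$ at $t=lL$ and to zero otherwise. The other agents receive none. A \emph{scenario} is a pair $(\theta_U,(\omega_l)_{l\ge0})$. We give scenarios the product of Lebesgue measure and independent uniform distributions on $\mathcal W$.

For a horizon $k$, put two scenarios in the same \emph{class} if the same symbols are delivered out of $U$ up to step $k$. There are at most $2^{(1-\nu)R_Uk+O(1)}$ classes. Within a class, the agents outside $U$ have the same states and inputs up to step $k$.

Let $y$, $P_U$ and $u_U$ be the averages of $x_i$, $P_i$ and $u_i$ over $U$. Then
\begin{equation}\label{side}
y(t+1)=A_{P_U}y(t)+Bu_U(t)+\chi(t)+w(t),\qquad\chi:=\frac1m\sum_{i\in U}B(P_i-P^*)(x_i-y),
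\end{equation}
and $\|\chi\|\le2\|B\|\epsilon_0D\le d_0$. By (\ref{goal}), two scenarios of one class have the same $u_U(t)$ and satisfy $\|y(t)-y'(t)\|\le4D$ for $t\le k$.

\emph{b) A class and a parameter determine the disturbance.} Take two scenarios of one class with the same $\theta_U$. Suppose that their disturbances first differ at $\omega_l$, where $(l+1)L\le k-k_0$. By causality, $e:=y-y'$ vanishes at time $lL$. Hence
\[
e((l+1)L)=A_{P_U}^{L-1}(\omega_l-\omega_l')+O(\epsilon_0).
\]
For small $\epsilon_0$, this gives $\|\Pi_s(P_U)e((l+1)L)\|\ge(4K_1+2)d_0$. Until time $k$, the forcing of $e$ is at most $4d_0$. So (\ref{back}) yields $2d_0\le4DK2^{-sk_0}$, which is false for a large constant $k_0$. Thus the class and $\theta_U$ determine the first $\lfloor(k-k_0)/L\rfloor$ values $\omega_l$.

\emph{c) A class confines the parameter.} In every scenario,
\[
\bar x(t+1)=A_{\bar P}\bar x(t)+\frac1N\sum_iB(P_i-P^*)(x_i(t)-\bar x(t))+\frac mNw(t),
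\]
and the forcing is at most $2d_0$. Fix one scenario, marked by primes. By (\ref{shadow}) and (\ref{goal}), there is $\xi'$ with $\|\xi'-x^\circ\|\le c_0$ such that $\zeta(t):=A_{\bar P'}^t\xi'$ satisfies $y'(t)-\zeta(t)=O(2^{st})$.

For any other scenario of its class, subtracting the two equations (\ref{side}) shows that $B(P_U-P_U')y'(t)$ is uniformly bounded for $t<k$. Since $B$ is injective, $S:=\Phi_U(\theta)-\Phi_U(\theta')$ has $Q_k^\zeta(S)=O(4^{sk})$. Lemma~\ref{le:g}b), applied to $(\T_U(\theta'),\bar P',\xi')$, now gives
\begin{equation}\label{slab}
|f(\Phi_U(\theta))-f(\Phi_U(\theta'))|\le C'k^n2^{sk}\mu_f^{-k}.
\end{equation}
The functionals $f$ and the constant $C'$ depend on the primed scenario, but not on $k$.

The functionals are independent on $\T_U(\theta')$, so $\theta_U\mapsto(f(\Phi_U(\theta)))_f$ is a submersion at $\theta_U'$. There are at most $n_S$ of them. By (\ref{good}), there is therefore an integer $J$ with the following property. For all $k\ge J$, the points $\theta_U$ within $1/J$ of $\theta_U'$ that satisfy (\ref{slab}) have volume at most
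\[
V_k:=2^{-(g_U(\theta^\circ)-(n_S+2)\beta)k}.
\]

\emph{d) Counting.} Every scenario has such a $J$. By countable subadditivity, there is a set $\mathcal E$ of scenarios of positive outer measure that share one $J$ and whose parameters are within $1/J$ of each other. By b), c) and Fubini's theorem, for large $k$ each class meets $\mathcal E$ in outer measure at most $V_k|\mathcal W|^{-\lfloor(k-k_0)/L\rfloor}$.

The classes cover $\mathcal E$. Letting $k\to\infty$ and using (\ref{near}) and (\ref{W}), we obtain
\[
(1-\nu)R_U\ge\Gamma_m-(n+n_S+4)\beta .
\]
Since $\beta$ was arbitrary, the theorem follows. \qedp

On a tree, $i\to j$ is the only link leaving $U_{ij}$. The two theorems therefore combine as follows.

\begin{corollary}\label{co}
Let $\mathcal G$ be a tree, let $d>0$, and assume (\ref{offset}). If $(1-\nu)R_{ij}>\Gamma_{m_{ij}}$ on all links, robust consensus is achievable for some $\varepsilon>0$. If $(1-\nu)R_{ij}<\Gamma_{m_{ij}}$ on one link, it is achievable for no $\varepsilon>0$.
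\end{corollary}

\begin{remark}
The number $m$ matters because a link must describe the \emph{sum} of the dynamics behind it. If $\Phi$ is affine, $\T_U$ is the same for all nonempty $U$, and $\Gamma_m$ does not depend on $m$. If $\Phi(\Theta)$ is curved, its tangent spaces at nearby points can span more directions. The additional directions may be very thin, but that changes only a constant in a count that grows exponentially with time. \qedp
\end{remark}

\subsection{Identical agents and explicit thresholds}

Let $h_{\max}:=\max_{\Theta}h\circ\Phi$. If the agents are identical, each can learn the common model from its own noisy data. Their predictions then differ, which is the situation raised in \cite{source}. This has no cost in rate.

\begin{proposition}\label{pr:id}
Let $\varepsilon=0$. Robust consensus is achievable if $(1-\nu)R_{ij}>h_{\max}$ in both directions of every edge of a spanning tree. If $d>0$ and (\ref{offset}) holds, it requires $(1-\nu)R_U\ge h_{\max}$ for every nonempty proper $U$.
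\end{proposition}

\emph{Proof.} For necessity, apply Theorem~\ref{th:nec} to the constant map whose value is a maximizer of $h$ on $\Phi(\Theta)$.

For sufficiency, write $P_i=P$. Keep the start-up, the state quantizer and the estimates $\tilde P_i^l$. Drop the first term of (\ref{input}), and send no parameter sums. Only the values $z_l:=z(lL)$ will be known to the agents, which is all that Lemma~\ref{le:stab} requires.

Let $F_l(P')$ be the state reached from $z_{l-1}$ over frame $l-1$ with the matrix $A_{P'}$ and the input $-q_1/N$. Put $\sigma:=E/\sqrt n$, and $z_l=0$ for $l\le N$. For $l>N$, the root defines $z_l$ at stage $l-N$ by rounding $F_l(\tilde P_1^{l-N})$ to $\sigma\mathbb Z^n$. It sends the residues of $z_l/\sigma$ modulo $3$ along with its block index. At time $lL$, agent $i$ selects the lattice point with these residues that is nearest to $F_l(\tilde P_i^{l-N})$.

For the analysis, let $z$ evolve inside each frame with the true matrix $A_P$ and the input $-q_1/N$. Then (\ref{err}) holds with $B(P_i-\hat P_i)z$ replaced by $F_l(P)-z_l$ at the last step of frame $l-1$, and by zero at the other steps. We repeat the induction with the hypothesis that this term has norm at most $E$.

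As before, the hypothesis gives (\ref{pseudo}), (\ref{pred}) and the first bound of (\ref{est}). Hence $\|(P-\tilde P_i^{l-N})z(t)\|\le5C_3Zr\sqrt L$ in frame $l-1$. By variation of constants,
\[
\|F_l(\tilde P_i^{l-N})-F_l(P)\|\le C_4rE,
\]
where $C_4$ is independent of $E$ and of $r\le1$. Reduce $r$ so that this is at most $\sigma/4$. Then every agent's prediction differs from $z_l$ by at most $\sigma$ in each coordinate, so it decodes $z_l$ correctly. Also $\|F_l(P)-z_l\|\le\sigma\sqrt n=E$, which closes the induction.

Each message has at most $(h_{\max}+\beta)L+n\log3$ bits. It fits into a frame when $\beta$ is small and $L$ is large. \qedp

In the next two families, $\Gamma_m(\varepsilon)$ does not depend on $\varepsilon>0$. The threshold of Corollary~\ref{co} is then exact for every positive mismatch bound. In the first family, the free dynamics are those of one sampled continuous-time system run at an uncertain speed.

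\begin{proposition}\label{pr:ex}
Let $\varepsilon>0$.

(1) Let $A=0$, $B=I_n$ and $\Phi(\theta_i)=\operatorname{diag}(\lambda_1^{\theta_i},\dots,\lambda_n^{\theta_i})$, where $\lambda_1>\dots>\lambda_n>1$ and $\Theta=[\theta_{\min},1]$ with $0<\theta_{\min}<1$. Then
\begin{equation}\label{stair}
\Gamma_m(\varepsilon)=\Gamma_m=\sum_{j=1}^n\log\lambda_j+\sum_{j=1}^{\min\{m,n\}}\log\lambda_j .
\end{equation}

(2) If the entries of $P_i$ are themselves the parameters, then $\Gamma_m(\varepsilon)=\Gamma_m=(n_u+1)h_{\max}$.
\end{proposition}

\emph{Proof.} (1) The matrix $\bar P(\theta)$ is diagonal, with entries $\bar\lambda_1>\dots>\bar\lambda_n>1$ and $\bar\lambda_j\le\lambda_j$. Suppose that $j$ of them exceed $2^s$. Then $\mathcal V_s$ lies in the span of the first $j$ coordinate vectors, and equals it for $x=(1,\dots,1)^T$.

For this $x$, the integrand in (\ref{g}) is the rank of the matrix $[\lambda_a^{\theta_i}\ln\lambda_a]$, with $a\le j$ and $i\in U$. The rank is at most $\min\{j,m\}$. Equality holds for distinct $\theta_i$, because a nonzero real exponential sum with $j'$ terms has fewer than $j'$ real zeros. Thus $g_U(\theta)\le\sum_{j\le\min\{m,n\}}\log\bar\lambda_j$, with equality for distinct parameters. Letting distinct parameters tend to $1$ gives (\ref{stair}).

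(2) Here $\T_U=\Sp$, so the integrand is $n_u\dim\mathcal V_s$. Hence $g(\Sp,P)\le n_uh(P)$, with equality when $A_P$ has distinct eigenvalues. By pole placement, the discriminant of the characteristic polynomial of $A_P$ is a nonzero polynomial in $P$. Such $P$ are therefore dense in the box $\Phi(\Theta)$. The claim follows from convexity of the box and continuity of $h$. \qedp

\section{Numerical example}

The numbers below are evaluated from the formulas; no simulation is involved. Take the agents of Proposition~\ref{pr:ex}(1) with $(\lambda_1,\lambda_2,\lambda_3)=(8,4,2)$ and $d>0$, and assume (\ref{offset}). Then $h_{\max}=6$, $\Gamma_1=9$, $\Gamma_2=11$, and $\Gamma_m=12$ for $m\ge3$.

Consider the path $1-2-3-4$ at the DoS level $\nu=0.34$ used in the first example of \cite{source}. The critical rates, in bits per step, are as follows.

\begin{center}
\begin{tabular}{lccc}
\hline
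Links & Agents behind the link & $\varepsilon=0$ & any $\varepsilon>0$\\
\hline
$1\to2$, $4\to3$ & 1 & 9.09 & 13.64\\
$2\to3$, $3\to2$ & 2 & 9.09 & 16.67\\
$3\to4$, $2\to1$ & 3 & 9.09 & 18.18\\
\hline
\end{tabular}
\end{center}

Now fix all link rates at $15$ bits on an arbitrary tree. Identical agents tolerate every $\nu<0.6$, whatever their number. With any positive mismatch bound, the critical link is one that enters a leaf, since it has $N-1$ agents behind it. The critical DoS level is then $0.4$ for two agents, $4/15$ for three, and $0.2$ for four or more.

\section{Conclusions and future research}

We have determined the link rates at which zero-sum protocols on a tree can keep linear agents in uniformly bounded consensus under DoS, persistent disturbances and a small matched parameter mismatch. Uncertainty shared by all agents costs nothing beyond the worst-case entropy. Mismatch can add a term that does not vanish with its size and that depends on the number of agents behind each link.

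Several questions remain. On graphs with cycles, the cut condition and the spanning-tree condition need not agree. For general $\Phi$ and a prescribed $\varepsilon$, the threshold is only located between $\Gamma_m$ and $\Gamma_m(\varepsilon)$. Our necessity proof uses $d>0$, and rates exactly at the threshold are not decided. Finally, the protocol uses long frames and its error bound can be very large, so the best error at a given rate is worth studying.

\appendix

\emph{Proof of Lemma~\ref{le:dos}.} a) An attack that overlaps the window for a time $\tau$ erases at most $1+\tau/\Delta$ of its steps. At most one such attack starts before the window. By Assumptions 1 and 2, at most $1+\eta+L\Delta/\tau_D+\kappa/\Delta+L/T$ steps are erased.

b) Let $a:=\tau_D/\Delta>1$. For $j\ge0$, put
\[
k_j:=1+j+\lfloor ja/T\rfloor+\lfloor j(1-\nu)a\rfloor,\qquad
l_j:=\lfloor(j+1)a/T\rfloor-\lfloor ja/T\rfloor .
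\]
Attack $j$ starts at time $k_j\Delta$ and lasts $(l_j+2^{-j-1})\Delta$. The attacks are disjoint, and attack $j$ erases $l_j+1$ steps. Since $1+a/T=\nu a$, we have $|k_j-ja|\le1$. This gives Assumption 1 with $\eta=3$. It also shows that $\nu k+O(1)$ of the first $k$ steps are erased.

The function $|\Xi(\Delta,t)|-t/T$ has modulus less than $2\Delta$ at the start of each attack. It rises by less than $\tau_D+2\Delta$ during an attack and falls between attacks. Its oscillation is thus below $6\Delta+\tau_D$, which gives Assumption 2. \qedp

\emph{Proof of Lemma~\ref{le:stab}.} By scaling, let $E'=1$. Put $F:=A_P^L$. Gelfand's formula for the exterior powers of $A_P$ shows that the product of the singular values of $F$ exceeding one is $2^{h(P)L+o(L)}$. For large $L\ge n$, the image under $F$ of the ball of radius $2$ is therefore covered by at most $2^{(h(P)+\beta)L}$ unit balls.

Write $e((l+1)L)=Fe(lL)+b_l+v_l$, where $b_l$ is the effect of the input block and $\|v_l\|\le V:=\sum_{t<L}\|A_P^t\|$. Put $\varrho:=V\max\{1,\|F^N\|\}$. For each center $c$ of the cover, controllability gives a block with effect $-\varrho c$. These blocks form $\mathcal B$.

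At time $lL$, compute the prediction
\[
\hat e_l:=F^Ne(lL)+\sum_{j=0}^{N-1}F^{N-1-j}b_{l+j},
\]
and choose $b_{l+N}$ to minimize $\|F\hat e_l+b_{l+N}\|$. If $\|\hat e_l\|\le2\varrho$, the minimum is at most $\varrho$. We have $\|\hat e_0\|\le\varrho$ and $\hat e_{l+1}=F\hat e_l+b_{l+N}+F^Nv_l$. By induction, $\|\hat e_l\|\le2\varrho$ as long as the disturbance bound holds.

In frame $l+N$, the state is a fixed linear function of $\hat e_l$, one input block and the disturbances since time $lL$. It is therefore bounded, as it is in the first $N$ frames. \qedp

\end{document}
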